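# The Complexity of Planning Problems With Binary Variables Beyond Polytree Causal Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

We classify the complexity of plan existence for planning problems with binary state variables, acyclic causal graphs and a bounded number of pre-conditions per operator. The classification covers every class of underlying undirected graphs that is closed under taking subgraphs and adding leaves. If the 2-edge-connected components have bounded size, plan existence is polynomial. Otherwise, with twelve pre-conditions per operator, it is not polynomial unless SAT has polynomial-size circuits for infinitely many input lengths, and it is NP-hard if the class is closed under topological minors. We prove a similar dichotomy for bounded indegree. In particular, plan existence is NP-complete for polytrees with one extra edge and indegree at most 24. Finally, we exhibit a tractable class whose plans need exponentially large systems of macros, although another succinct representation can be generated in polynomial time.

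## 1. Introduction

A planning problem asks for a sequence of operators that takes a system from an initial state to a goal state. Deciding whether there is such a sequence (plan existence) is PSPACE-complete even for binary state variables (Bylander, 1994). Producing one (plan generation) may take exponential time merely because the sequence is long. Much work has therefore gone into finding structure that makes planning easy. The usual tool is the *causal graph* (Knoblock, 1994), which records which variables must be consulted in order to change which others.

For variables with arbitrary domains, the tractable classes of causal graphs are known. Under an assumption from parameterized complexity, they are the classes whose connected components have bounded size (Chen & Giménez, 2010). With binary variables more is possible. Planning is polynomial on polytrees of bounded indegree (Brafman & Domshlak, 2003). More generally, it is polynomial on polytrees when the problem is *$k$-dependent* for a fixed $k$, meaning that each operator has at most $k$ pre-conditions on variables that it does not change (Giménez & Jonsson, 2012). Some such bound is needed, since Giménez and Jonsson (2008) proved that plan existence for arbitrary polytrees is NP-complete. These results do not say how far beyond polytrees tractability extends.

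In this paper we locate the boundary for acyclic causal graphs. We restrict the underlying undirected graph to a class $\mathcal G$ that is closed under taking subgraphs and adding leaves. Under a complexity assumption discussed in Section 1.2, we show that $k$-dependent plan existence is polynomial for every $k$ if and only if the *2-edge-connected* components of the graphs in $\mathcal G$ have bounded size. These components thus play the role for binary variables that connected components play for arbitrary domains. We also find the boundary for bounded indegree, which is slightly different.

Our first contribution is the algorithm behind the positive half. It handles any number of undirected cycles, provided that they are grouped in components of bounded size. Unlike polytrees, such graphs can force plans to be exponentially long. A variant of the algorithm finds a shortest plan in time polynomial in the size of the problem and the length of that plan.

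Our second contribution is the matching hardness result. Every large 2-edge-connected graph contains one of four subgraphs, and we show that each of them can encode satisfiability once paths are attached to it. One of the four is a single long cycle. Hence the polytree algorithms do not survive the addition of one edge, unless P = NP.

Our third contribution concerns a question of Giménez and Jonsson (2008): is plan generation harder than plan existence if plans may be written succinctly? They showed that macros close the gap between the two problems for the class 3S. We give a class, defined only by its causal graphs and binary domains, for which plan existence is polynomial but systems of macros must have exponential size. This separation is unconditional. It is also specific to the representation. In all of our tractable classes one can generate, in polynomial time, a description of a plan from which its length and its $i$-th operator can be computed efficiently.

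### 1.1 Related Work

Plan existence is PSPACE-complete for binary variables and acyclic causal graphs (Jonsson, Jonsson, & Lööw, 2014). Bäckström and Jonsson (2013) refined the classification of Chen and Giménez in terms of classical complexity classes, again using unbounded domains. Brafman and Domshlak (2006) gave an algorithm for bounded tree-width when each variable changes a bounded number of times. Bäckström, Jonsson, and Ordyniak (2018) proved tractability for bounded domains and bounded up-depth or down-depth. Katz and Domshlak (2008) solved cost-optimal planning for binary polytree problems that are 1-dependent or have bounded indegree.

Our algorithm combines local plans along a tree, as in factored planning (Amir & Engelhardt, 2003; Fabre, Jezequel, Haslum, & Thiébaux, 2010). It summarizes a binary variable by its number of changes, an idea of Brafman and Domshlak (2003) that Giménez and Jonsson (2012) carried over to $k$-dependence. Since our numbers can be exponential, we compute them using the standard description of walks by integer flows (see, e.g., Seidl, Schwentick, Muscholl, & Habermehl, 2004).

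Our reductions borrow two gadgets: a path that forces a variable to change many times (Giménez & Jonsson, 2008), and a path that limits how often it can change (Giménez & Jonsson, 2009). The latter paper also matches the two bounds so that no change can go unobserved.

Bäckström and Jonsson (2012) showed that STRIPS plans do not always have small macro representations unless the polynomial hierarchy collapses. Bäckström, Jonsson, and Jonsson (2014) showed that macros are strictly less expressive than automaton plans. The point of our lower bound is that it holds inside a tractable class of causal graphs.

### 1.2 Hardness and Graph Classes

We call a non-empty class of undirected graphs *closed* if it is closed under taking subgraphs and under adding a new vertex of degree at most one. Examples are forests, cacti, planar graphs, bipartite graphs, and the graphs that obey a fixed positive bound on tree-width, on the number of cycles, or on the length of cycles.

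Every closed class contains all trees. Plan existence is therefore NP-hard for every closed class if dependence is unbounded (Giménez & Jonsson, 2008) or if domains of size five are allowed (Giménez & Jonsson, 2009). This is why we study binary variables and bounded dependence.

A closed class may contain long cycles only for a very sparse set of lengths, so we cannot expect every intractable class to be NP-hard. For arbitrary closed classes we assume that there is no polynomial $p$ such that SAT has circuits of size $p(n)$ for infinitely many input lengths $n$. For classes that are also closed under topological minors, which includes those closed under minors, P $\neq$ NP suffices.

## 2. Notation

A planning problem is a tuple $P=\langle V, init, goal, A\rangle$. Each state variable in $V$ has domain $\{0,1\}$. A state assigns values to all variables, and a partial state $p$ assigns values to a subset $V_p$. Here $init$ is a state and $goal$ is a partial state. An operator $a=\langle pre(a);post(a)\rangle\in A$ is a pair of partial states. It is applicable in states that match $pre(a)$, and it overwrites the values specified by $post(a)$. A valid plan is a sequence of operators that is applicable in $init$ and ends in a state matching $goal$. We write $\lambda_v(\Pi)$, or just $\lambda_v$, for the number of times a sequence $\Pi$ changes $v$.

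The causal graph has an edge $(u,v)$, $u\ne v$, if some operator mentions $u$ and has $v$ in its post-condition. We then call $u$ a parent of $v$. *Throughout the paper, variables are binary and causal graphs are acyclic*, so each operator changes one variable. Without loss of generality, $init$ is 0 everywhere, and an operator that sets $v$ to $x$ has the pre-condition $v=1-x$. Note that a problem with indegree at most $k$ is $k$-dependent.

The *skeleton* of $P$ is its causal graph with directions ignored. A *bridge* is an edge that lies on no cycle of the skeleton. The *2-edge-connected components* are the connected components left after deleting all bridges. A *block* is a bridge or a maximal 2-connected subgraph. The blocks partition the edges, and each cycle lies in one block.

A *macro* is a sequence of operators and other macros, without circular definitions. A system of macros represents the expansion of a designated top macro. Its *size* is the total length of its defining sequences.

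We say that $v$ *copies* $u$ if the operators for $v$ are $\langle u=x,v=1-x;\,v=x\rangle$ for $x\in\{0,1\}$. The following observation is due to Giménez and Jonsson (2008).

**Lemma 2.1** *Suppose that $u_{i+1}$ copies $u_i$ for $1\le i<p$, and that an applicable sequence starts with $u_1=\dots=u_p=0$. Then $\lambda_{u_1}\ge\dots\ge\lambda_{u_p}$. If the sequence ends with $u_p=1$ and $u_i\neq u_{i+1}$ for all $i$, then $\lambda_{u_1}\ge p$.*

**Proof** The variables $u_i$ and $u_{i+1}$ are equal at the start and after each change of $u_{i+1}$. Hence each change of $u_{i+1}$ needs a new change of $u_i$. If they end with different values, their counts have different parity and the inequality is strict. ∎

## 3. Clusters and Obstructions

In this section we define the parameter that governs our algorithm, and identify the subgraphs that can make it large.

**Definition 3.1** *Two variables are* linked *if some block of the skeleton contains an edge directed into each of them. The* clusters *are the classes of the equivalence relation generated by links. The* cluster size *$\beta$ of $P$ is the size of its largest cluster.*

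The cluster containing $v$ is the *home* of $v$. For a cluster $C$, let $A_C$ be the set of operators that change variables of $C$, and let $V_C$ consist of $C$ and the parents of its variables. The variables in $V_C-C$ are the *inputs* of $C$. The *cluster graph* is the bipartite graph on clusters and variables that joins each $C$ to each $v\in V_C$. All of these can be computed in polynomial time.

**Lemma 3.2** *Each cluster is contained in a 2-edge-connected component, and the cluster graph is a forest.*

**Proof** Two distinct linked variables lie in a common block that is not a bridge. This gives the first claim.

Let $E_C$ be the set of edges directed into $C$. The sets $E_C$ are disjoint, each is a union of blocks, and $E_C$ connects $V_C$. Suppose that $v_1,C_1,\dots,v_s,C_s$ is a cycle of the cluster graph. For each $i$, choose a path in $E_{C_i}$ between $v_i$ and $v_{i+1}$, with indices modulo $s$. The paths are non-empty and edge-disjoint. Their union has only even degrees, so it contains a cycle. This cycle lies in one block, hence in one set $E_{C_i}$, hence in one of the paths, which is impossible. ∎

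**Definition 3.3** *An* obstruction *of order $t$ is an undirected graph of one of four kinds:*

1. *A* ring: *a cycle with at least $t$ vertices.*
2. *A* theta: *two vertices joined by $t$ internally disjoint paths, each with an inner vertex.*
3. *A* garland: *cycles $Z_1,\dots,Z_t$ such that consecutive cycles share exactly one vertex and all other pairs are disjoint.*
4. *A* flower: *$t$ cycles that share one vertex and are otherwise disjoint.*

**Lemma 3.4** *Suppose that the skeleton contains no ring, theta or garland of order $t\geq 3$.*

*(a) If it contains no flower of order $t$, the size of its 2-edge-connected components is bounded by a function of $t$.*

*(b) If the causal graph has indegree at most $k$, then $\beta$ is bounded by a function of $t$ and $k$.*

**Proof** Every sufficiently large 2-connected graph contains a subdivision of the cycle of length $t$ or of $K_{2,t}$ (Diestel, 2017, Section 9.4). Hence blocks have at most $b$ vertices, where $b$ depends only on $t$.

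Consider a sequence $u_0,B_1,u_1,\dots,B_s,u_s$ of distinct vertices and distinct 2-connected blocks with $u_{i-1},u_i\in B_i$. The incidence graph of vertices and blocks is a forest, so consecutive blocks in the sequence share one vertex and the other pairs are disjoint. Taking a cycle through $u_{i-1}$ and $u_i$ in each $B_i$ gives a garland. Thus $s<t$.

In case (a), any two vertices of a 2-edge-connected component are joined by such a sequence. Each vertex lies in fewer than $t$ 2-connected blocks, since otherwise there is a flower. The component therefore has at most $\sum_{s<t}(tb)^s$ vertices.

In case (b), a shortest series of links between two variables of a cluster is such a sequence, because a repeated block would give a shortcut. Moreover, $B_i$ contains an edge directed into $u_{i-1}$, which leaves at most $k$ choices for $B_i$. The cluster therefore has at most $\sum_{s<t}(kb)^s$ variables. ∎

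### 3.1 Example

In a polytree every block is a bridge, so $\beta=1$. The causal graph with edges $(u,v)$, $(u,w)$, $(v,w)$ and $(w,z)$ has clusters $\{u\}$, $\{v,w\}$ and $\{z\}$, and $u$ is the only input of $\{v,w\}$. If we glue many copies of this graph at $u$, the skeleton contains a large flower, but the cluster size is still 2.

## 4. Plan Generation for Small Clusters

In this section we solve $k$-dependent problems of cluster size $\beta$ in polynomial time, for fixed $\beta$ and $k$. We first define the form that solutions take. We then describe the algorithm, analyze its complexity, and study the plans it represents. One proof is deferred to the appendix.

### 4.1 Local Plans

A *tick* of a variable is an artificial step that changes its value and is always applicable.

**Definition 4.1** *A* local plan *for a cluster $C$ is a sequence of operators in $A_C$ and ticks of inputs of $C$ that is applicable in the all-zero state on $V_C$ and achieves the goals on $C$. A* factored plan *consists of a local plan $\pi_C$ for each cluster, such that $\lambda_v(\pi_C)\le\lambda_v(\pi_H)$ whenever $v$ is an input of $C$ with home $H$.*

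We root each tree of the cluster graph at a cluster. If $C$ is not a root, $r(C)$ denotes the variable directly above it. The other variables of $V_C$ are *below* $C$. A cluster $D$ is a *successor* of $C$ if $r(D)$ is below $C$. Conditions on $r(C)$ are void when $C$ is a root.

**Lemma 4.2** *A valid plan $\Pi$ yields a factored plan with $\lambda_v(\pi_C)=\lambda_v(\Pi)$ for all $C$ and $v\in V_C$. Conversely, the operators of any factored plan can be merged into a valid plan.*

**Proof** For the first claim, keep the steps of $\Pi$ that change $V_C$, and turn the changes of inputs into ticks. We call this the *projection* of $\Pi$ on $C$.

For the second claim, append ticks to the local plans until all inequalities of Definition 4.1 are equalities. We define a sequence $W_C$ for each cluster, successors first, by modifying $\pi_C$. For each successor $D$ in turn, write
$$W_D=\langle w_0,e_1,w_1,\dots,e_N,w_N\rangle,$$
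where $e_1,\dots,e_N$ are the changes of $v=r(D)$. Insert $w_{j-1}$ immediately before the $j$-th change of $v$ in $\pi_C$, and append $w_N$ at the end. If $D$ is the home of $v$, also replace the $j$-th tick of $v$ with $e_j$.

By Lemma 3.2, the subtree of $D$ shares only the variable $v$ with the other clusters. It follows by induction that the projection of $W_C$ on any cluster $D'$ in the subtree of $C$ is $\pi_{D'}$. If $C$ is a root, this subtree contains the home of every variable involved. Hence $W_C$ consists of operators only, each is applicable in turn, and the goals on these variables are achieved. Concatenating the sequences of the roots gives a valid plan. ∎

A small cluster can have many inputs and many operators. The next lemma shows that few of them are needed. Let $X_C$ be the set of inputs of $C$ that are below $C$, so that $|V_C-X_C|\le\beta+1$.

**Lemma 4.3** *There is a computable function $g=g(\beta,k)$ with the following property. Given a $k$-dependent problem of cluster size $\beta$, a cluster $C$ and a set $B\subseteq A_C$, we can compute in time $g\cdot|P|^{O(1)}$ a set $B'\subseteq B$ of at most $g$ operators. For each local plan $\pi$ with operators in $B$, there is a local plan $\pi'$ with operators in $B'$ such that:*

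1. *$\lambda_v(\pi')=\lambda_v(\pi)$ for each $v\in V_C-X_C$.*
2. *$\pi'$ ticks a variable of $X_C$ only if some operator of $B'$ mentions it.*
3. *For each $v\in X_C$, either $\lambda_v(\pi')\le\lambda_v(\pi)$, or $\lambda_v(\pi')=1$ and some operator of $B$ requires $v=1$.*

The proof appears in Appendix A. Note that $\pi'$ involves at most $\beta+1+kg$ variables.

### 4.2 Description of the Algorithm

The algorithm, shown in Figure 1, passes a single number $\mu_C$ from each cluster towards the root. If $C$ is the home of $r(C)$, this is the largest number of changes of $r(C)$ that the subtree of $C$ can supply. Otherwise it is the smallest number of changes that the subtree needs.

```
 1  function Factored-Plan(P)
 2  for each cluster C, successors first, do
 3     for each variable v below C do
 4        lo(v) ← largest μ_D with r(D) = v and v ∉ D  (0 if none)
 5        if v ∉ C then
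 6           hi(v) ← μ_H, where H is the home of v
 7           if hi(v) < lo(v) then return fail
 8     let S_C be the set of local plans for C such that
             λ_v ≥ lo(v) for each v ∈ C below C,
             λ_v ≤ hi(v) for each v ∈ X_C, and λ_r(C) ≤ 2^|V|
 9     if S_C is empty then return fail
10     if r(C) ∈ C then π_C ← a member of S_C maximizing λ_r(C)
11     else π_C ← a member of S_C minimizing λ_r(C)
12     μ_C ← λ_r(C)(π_C)
13  return the local plans π_C
```

Figure 1: Algorithm for generating a factored plan. At a root, $\pi_C$ is any member of $S_C$.

**Theorem 4.4** *Factored-Plan returns a factored plan if $P$ is solvable, and fails otherwise.*

**Proof** Suppose that the algorithm does not fail, and let $v$ be an input of $D$ with home $H$. There are three cases.

- If $v$ is below $H$, then $\lambda_v(\pi_D)=\mu_D\le lo(v)\le\lambda_v(\pi_H)$.
- If $v$ is below $D$, then $\lambda_v(\pi_D)\le hi(v)=\lambda_v(\pi_H)$.
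- If $v$ is below a third cluster, then $\mu_D\le lo(v)\le hi(v)=\mu_H$ by line 7.

Thus the output is a factored plan, and $P$ is solvable by Lemma 4.2.

Conversely, let $\Pi$ be a shortest valid plan. It has fewer than $2^{|V|}$ steps. We show by induction that the algorithm does not fail at $C$ and that $S_C$ contains the projection of $\Pi$. If this holds for the successors of $C$, lines 10 and 11 give $lo(v)\le\lambda_v(\Pi)$ for each $v$ below $C$, and $\lambda_v(\Pi)\le hi(v)$ for each $v\in X_C$. So line 7 does not fail, and the projection of $\Pi$ on $C$ belongs to $S_C$. ∎

### 4.3 Complexity

The set $S_C$ is never listed. We only need to search it, and for this we use integer programming.

**Lemma 4.5** *There is a computable function $f$ such that, given an interval $I\subseteq[0,2^{|V|}]$, we can decide in time $f(\beta,k)\cdot|P|^{O(1)}$ whether $S_C$ has a member with $\lambda_{r(C)}\in I$. If it does, we can produce one as a system of macros over operators and ticks within the same time.*

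**Proof** Let $B$ consist of the operators in $A_C$ that do not require $v=1$ for any $v\in X_C$ with $hi(v)=0$. Members of $S_C$ only use operators in $B$, and Lemma 4.3 turns them into members of $S_C$ with the same $\lambda_{r(C)}$. We may therefore restrict attention to $B'$ and to a set $U$ of at most $\beta+1+kg$ variables.

Form the directed multigraph whose nodes are the states on $U$ and whose arcs are the applications of operators in $B'$ and of ticks. Its size is bounded in terms of $\beta$ and $k$. A local plan is a walk from the all-zero state $s$ to a state $s'$ that matches the goals on $C$. By Euler's theorem, a vector of non-negative integers gives the arc multiplicities of a walk from $s$ to $s'$ exactly when two conditions hold:

- It is a flow of one unit from $s$ to $s'$, or a circulation if $s=s'$.
- Its support, together with $s$, is weakly connected.

We try every $s'$ and every such support. The flow conditions and the bounds on the numbers of changes are linear in the multiplicities. This gives an integer program with a bounded number of unknowns. Such a program can be solved in time polynomial in its encoding length, multiplied by a computable function of the number of unknowns (Lenstra, 1983; Kannan, 1987).

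A solution decomposes into a simple path from $s$ to $s'$ and simple cycles with multiplicities, with no more distinct cycles than arcs. Start with the path. Repeatedly insert a remaining cycle at a state that it shares with the walk built so far, which is possible by connectivity. Write the first copy of the cycle explicitly, and the other copies as one macro defined by repeated doubling. ∎

**Theorem 4.6** *For $k$-dependent problems with binary variables, acyclic causal graphs and cluster size $\beta$, we can decide plan existence, and generate a factored plan whose local plans are systems of macros, in time $f(\beta,k)\cdot|P|^{O(1)}$ for a computable function $f$.*

**Proof** All numbers $\mu_C$ are at most $2^{|V|}$. Using binary search, lines 9 to 11 take $O(|V|)$ applications of Lemma 4.5 per cluster. The remaining steps are polynomial, and correctness is Theorem 4.4. ∎

### 4.4 Plan Length

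Giménez and Jonsson (2008) argued that a system of macros is a proper solution, in part because the length and the $i$-th operator of the plan can be computed from it. Factored plans pass the same test.

**Lemma 4.7** *Given a factored plan whose local plans are systems of macros, we can compute in polynomial time the length and the $i$-th operator of the merged plan of Lemma 4.2.*

**Proof** The appended ticks can be written as macros by repeated doubling. By dynamic programming over macros we can find the $p$-th step of a local plan, count the changes of a variable among its first $p$ steps, and locate the $j$-th change of a variable. The lengths of the sequences $W_C$ satisfy
$$|W_C|=|\pi_C|+\sum_D\big(|W_D|-\lambda_{r(D)}(\pi_D)\big),$$
where $D$ ranges over the successors of $C$.

Let $pos_C(p)$ be the position in $W_C$ of the $p$-th step of $\pi_C$, with $pos_C(0)=0$. Let $j_D$ be the number of changes of $r(D)$ among these first $p$ steps. Let $p_D$ be the position in $\pi_D$ of the $j_D$-th change of $r(D)$, or 0 if $j_D=0$. Then
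$$pos_C(p)=p+\sum_D\big(pos_D(p_D)-j_D\big).$$
This recursion visits each cluster at most once, so it takes polynomial time.

To find the $i$-th step of $W_C$, use binary search to find the least $p$ with $pos_C(p)\ge i$. If equality holds, the step is the $j$-th change of some variable $v$, with $j$ and $v$ known, and we look it up in the local plan of the home of $v$. Otherwise the step lies in a piece inserted just before step $p$, or appended at the end if there is no such $p$. There is at most one such piece per successor $D$, and its place in $W_D$ is given by $pos_D$ and $|W_D|$. We identify the piece and continue in $W_D$. This happens at most once per cluster. ∎

The algorithm of Figure 1 may return a long plan when a short one exists. This can be avoided.

**Theorem 4.8** *Fix $\beta$ and $k$. Given a problem as in Theorem 4.6 and a number $L$, we can decide whether there is a valid plan of length at most $L$, and if so find a shortest one, in time polynomial in $|P|$ and $L$.*

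**Proof** By Lemma 4.2, it suffices to minimize the number of operators over factored plans in which all counts $\lambda_v$ are at most $L$. Let $cost_C(j)$ be this minimum for the subtree of $C$ when $\lambda_{r(C)}(\pi_C)=j$. For $v$ below $C$, let
$$R_v(j)=\sum_{D:\ r(D)=v,\ v\notin D}\ \min_{i\le j}cost_D(i).$$
Let $\gamma_v(j)$ be the least cost of the subtrees hanging from $v$ when $\lambda_v(\pi_C)=j$. If $v\in C$, then $\gamma_v(j)=R_v(j)$. If $v\in X_C$ has home $H$, then $\gamma_v(j)=\min_{j\le i\le L}(cost_H(i)+R_v(i))$, which is non-decreasing in $j$. Thus $cost_C(j)$ is the minimum of
$$\sum_{v\in C}\lambda_v(\pi)+\sum_{v\text{ below }C}\gamma_v(\lambda_v(\pi))$$
over local plans $\pi$ with counts at most $L$ and $\lambda_{r(C)}(\pi)=j$.

Apply Lemma 4.3 to a minimizing $\pi$, with $B$ the set of operators that $\pi$ uses. If one of them requires $v=1$ for some $v\in X_C$, then $\lambda_v(\pi)\ge1$. Hence no count increases, and $\pi'$ is also minimizing.

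We can therefore try all sets of at most $g$ operators. Each involves a bounded number of variables, whose counts determine both the current state and the objective. A search through the polynomially many vectors of counts finds the minimum and a local plan attaining it. Summing over the roots and merging the local plans completes the proof. ∎

Shortest plans for polytrees have length at most $|V|^2$ (Brafman & Domshlak, 2003, Lemma 1). In particular, shortest plans for $k$-dependent polytree problems can be found in polynomial time for every fixed $k$.

## 5. A Lower Bound for Macros

One might hope to combine the macros of a factored plan into a single system of polynomial size. In this section we show that this is impossible. The idea is to force plans to behave like a counter in base $3/2$ (cf. Akiyama, Frougny, & Sakarovitch, 2008). A short stretch of such a counter reveals its whole state, but the state takes exponentially long to repeat. Hence a macro that covers such a stretch can hardly be reused.

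A *stage* reads one variable $z$, and has variables $a_1,\dots,a_p$ and an output $y$. The variable $a_1$ copies $z$, and $a_{i+1}$ copies $a_i$. For $q\in\{2,3\}$ there are two kinds of stage.

1. A *multiplier*, of ratio $\rho=q$, has $p=q$. For each assignment to $a_1,\dots,a_p$, an operator with that pre-condition sets $y$ to $a_1+\dots+a_p \bmod 2$.
2. A *divider*, of ratio $\rho=1/q$, has $p=2q-1$. One operator sets $y$ to 1 when $(a_1,\dots,a_p)=(1,0,1,\dots,1)$. Another sets $y$ to 0 when all $a_i$ are 0.

A *run* of a stage is a sequence of its operators and of ticks of $z$ that is applicable in the all-zero state. It is *tight* if $\lambda_y=\rho\lambda_z$. A segment of a run is a *loop* if it ends with the same values of $z,a_1,\dots,a_p,y$ as it starts with.

**Lemma 5.1** *Every run satisfies $\lambda_y\le\rho\lambda_z$. A multiplier has a tight run for every value of $\lambda_z$, and a divider has one whenever $2q$ divides $\lambda_z$.*

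**Proof** In a multiplier, each change of $y$ needs a new change of some $a_i$, and $\lambda_{a_i}\le\lambda_z$ by Lemma 2.1. For a tight run, pass each change of $z$ along $a_1,\dots,a_q$, and change $y$ after each step.

In a divider, Lemma 2.1 shows that $a_1$ changes at least $2q-1$ times between the all-zero assignment and the alternating one. It changes at least once on the way back. Hence $\lambda_z\ge\lambda_{a_1}\ge q\lambda_y$. For a tight run, pass the $i$-th change of $z$ as far as $a_{2q-i}$, for $i=1,\dots,2q-1$, and set $y$ to 1. After the next change of $z$, reset the $a_i$ in order, set $y$ to 0, and repeat. ∎

**Lemma 5.2** *In a tight run, every loop satisfies $\lambda_y=\rho\lambda_z$, and every segment satisfies $|\lambda_y-\rho\lambda_z|\le c$, where $c=3\cdot2^7$.*

**Proof** Deleting a loop gives a run, and so does repeating it. If the loop had $\lambda_y\ne\rho\lambda_z$, one of these two runs would violate Lemma 5.1.

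Given any segment, delete loops from it one at a time. The run stays tight, and the value of $\lambda_y-\rho\lambda_z$ on the segment does not change. Since at most seven variables are involved, fewer than $2^7$ steps remain. Each contributes at most 3 in absolute value. ∎

The problem $P_n$ has a variable $y_0$ whose only operator sets it to 1. It is followed by $s=4n+1$ stages, where stage $i$ reads $y_{i-1}$ and has output $y_i$. The ratios are
$$\underbrace{2,\dots,2}_{n+1},\quad\underbrace{3,\tfrac12,\dots,3,\tfrac12}_{2n},\quad\underbrace{\tfrac13,\dots,\tfrac13}_{n}.$$
A last variable $w$ copies $y_s$, and the goal is $(y_s=0,w=1)$.

**Theorem 5.3** *The problem $P_n$ is solvable. It has $O(n)$ binary variables and an acyclic causal graph of indegree at most 5, whose 2-edge-connected components have at most 6 vertices. Every system of macros that represents a valid plan for $P_n$ has size $\Omega(2^n/n)$.*

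**Proof** The claims about the causal graph hold because the edges between stages are bridges. Let $N_i$ be the product of the first $i$ ratios, so that $N_{n+1}=2^{n+1}$, $N_{3n+1}=2\cdot3^n$ and $N_s=2$. If stage $i$ has ratio $1/q$, then $2q$ divides $N_{i-1}$. By Lemma 5.1 we can thus add the stages one at a time to a sequence in which each $y_i$ changes $N_i$ times. Setting $w$ to 1 between the two changes of $y_s$ gives a valid plan.

Conversely, every valid plan has $\lambda_{y_0}\le1$ and $\lambda_{y_s}\ge2$. By Lemma 5.1 it has $\lambda_{y_i}=N_i$ for all $i$, and it induces a tight run of every stage.

Let $u=y_{n+1}$, and call the next $2n$ stages the *middle* stages. The *weight* of a segment of the plan is its number of changes of $u$. For each segment and each middle stage $i$, Lemma 5.2 gives
$$\left|\frac{\lambda_{y_i}}{N_i}-\frac{\lambda_{y_{i-1}}}{N_{i-1}}\right|\le\frac{c}{N_i}\le\frac{c}{2^{n+1}}.$$
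Summing these bounds shows that a segment of weight at least $T=2cn+1$ changes the output of every middle stage.

Consider a system of macros of size $S$ for the plan. Call a macro that occurs in it *heavy* if its expansion has weight at least $T$. This expansion has pre-conditions on $u$ and on all variables of the middle stages, because the operators for an output mention every variable of its stage. The first pre-condition on a variable determines its value at the start of the macro. So these variables have the same values at the start of every occurrence of the macro.

Occurrences of one macro are disjoint, since definitions are not circular. The segment from the start of one occurrence of a heavy macro to the start of the next therefore has positive weight $\omega$, and it is a loop for every middle stage. By Lemma 5.2 it changes $y_{3n+1}$ exactly $(3/2)^n\omega$ times, so $2^n$ divides $\omega$. The whole plan has weight $2^{n+1}$, and the last occurrence has positive weight too. Hence a heavy macro occurs at most twice.

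For large $n$ the top macro is heavy. Expanding only heavy macros writes the plan as a sequence of at most $2S$ operators and macros, each of weight less than $T$. Thus $2^{n+1}\le2ST$, that is, $S\ge2^n/T$. ∎

Consider the class of problems with the graph properties listed in Theorem 5.3. By Lemma 3.2 and Theorem 4.6, plan existence is polynomial for this class, whereas plan generation with macros requires exponential time.

## 6. Causal Graphs With Large Obstructions

In this section we reduce satisfiability to plan existence on each kind of obstruction. The difficulty is that the history of a binary variable is just a number, so one variable cannot carry a message. We encode information instead in the relative timing of different variables. We first build a gadget that controls timing, then give three reductions, and finally derive the classification.

### 6.1 Scripts

**Definition 6.1** *A* phase *for a variable $v$ consists of a positive even length and two sets $\Phi_0,\Phi_1$ of partial states. A* branch *is a sequence of at most seven phases. A* script *is a set of branches that have the same total length $N_v$.*

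*A sequence of changes* obeys *a branch if it changes $v$ exactly $N_v$ times and, when these changes are divided among the phases in order and according to their lengths, each change to $x$ occurs in a state that matches a member of the set $\Phi_x$ of its phase.*

A *scripted problem* is a directed acyclic graph with a script for each vertex, whose partial states only mention parents of that vertex. A *schedule* is a sequence of changes of single variables that starts in the all-zero state and obeys some branch of every script. Lengths are written in unary.

**Lemma 6.2** *From a scripted problem we can construct in polynomial time a planning problem that is solvable if and only if a schedule exists. Its causal graph is acyclic, and its skeleton is a subgraph of the given graph with paths attached.*

*Suppose that the script of $v$ has $b$ branches of at most $p$ phases, with partial states on at most $e$ variables. Then the operators for $v$ have at most $b+p+e$ pre-conditions on other variables, and $v$ gains at most $b+p-1+bp$ parents. New variables have at most one parent.*

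**Proof** We attach the following new variables to each $v$.

1. *Flags* $f_1,\dots,f_b$ and $f'_1,\dots,f'_{p-1}$. The only operator of a flag sets it to 1.
2. For each phase of each branch, of length $\ell$, a *counter* $z_1,\dots,z_{\ell-1}$. The only operator of $z_1$ sets it to 1. For $i>1$, the operators are $\langle z_{i-1}=x,z_i=x;\,z_i=1-x\rangle$ for $x\in\{0,1\}$.
3. A *tail* $d_1,\dots,d_{N_v-1}$, in which $d_1$ copies $v$ and $d_{i+1}$ copies $d_i$. The goal specifies $v=0$ and $d_i=i\bmod2$.

For phase $j$ of branch $i$, each $x$ and each $\varphi\in\Phi_x$, there is an operator that sets $v$ to $x$. It requires $\varphi$, and it requires that the last variable of the counter of this phase has value $1-x$. It also requires that the flags $f_i,f'_1,\dots,f'_{j-1}$ are 1 and that all other flags of $v$ are 0. The stated bounds follow.

The first change of $z_i$ is free, and each later one needs exactly one new change of $z_{i-1}$. So $z_i$ can change at most $i$ times, and it can make these changes at any chosen moments.

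Given a schedule, we obtain a valid plan as follows. Set the flags when they are needed. Change the last variable of a counter between consecutive changes of $v$ in its phase. Let $d_i$ copy the first $N_v-i$ changes of $v$. Since all lengths are even, each phase starts with $v=0$, and the goal is met.

Conversely, a valid plan changes $v$ at least $N_v$ times by Lemma 2.1. Flags never return to 0, so all operators used for $v$ belong to one branch, and its phases are used in order. The last variable of a counter changes between any two consecutive operators of its phase. Hence a phase of length $\ell$ is used at most $\ell$ times. Since the lengths sum to $N_v$, it is used exactly $\ell$ times, and the plan obeys the branch. ∎

We say that $v$ *follows* $u$ in a phase if each change of $v$ to $x$ requires $u=x$. It follows $u+u'$ if each such change requires $u+u'\equiv x\pmod 2$. From now on, the *count* $\lambda_u$ is the number of changes of $u$ up to a given moment of a schedule.

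**Lemma 6.3** *Consider a schedule and a set $U$ of variables. Let $Q$ be a set of phases of the branch obeyed by $v$, in each of which $v$ follows a member of $U$ or the sum of two members. Suppose that the total length of $Q$ is $\sum_{u\in U}N_u$. Then at every moment, the number of changes that $v$ has made in $Q$ is within 7 of $\sum_{u\in U}\lambda_u$.*

**Proof** Between two consecutive changes of $v$ in one phase of $Q$, some member of $U$ changes. So in any interval of time, the changes of $U$ are at least as many as the changes of $v$ in $Q$, minus 7. Apply this to the intervals before and after the given moment, and use that the totals are equal. ∎

A *clock* with $N$ changes is a tree of scripted variables, directed away from its root, in which every variable changes $N$ times and every variable except the root follows its predecessor throughout. Its variables have no other requirements unless we add some. By Lemma 6.3, the counts of adjacent variables in a clock never differ by more than 7. A *round* of a clock changes each of its variables once, in topological order.

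Satisfiability is NP-complete for CNF formulas with at most three literals per clause and at most three occurrences per variable (Tovey, 1984). After eliminating pure literals, each literal occurs once or twice. Fix such a formula $F$, with variables $x_1,\dots,x_n$ and $m\ge1$ clauses. In each reduction below, $h$ is the number of vertices of the scripted problem.

### 6.2 Rings

The idea is to place clocks around the ring, with observers between them that keep neighboring clocks in step. At a designated time, the observer of a clause forces its two neighbors far apart. Since the ring closes up, some other observer must tolerate a gap at that time. Only the observer of a variable that satisfies the clause does so.

**Proposition 6.4** *Given $F$ and a ring of order $2(n+m)$, we can construct in polynomial time a scripted problem on the ring that has a schedule if and only if $F$ is satisfiable.*

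**Proof** Let $K=8h$, $N=(2m+1)K$ and $T_j=(2j-1)K$. Choose $n+m$ pairwise non-adjacent vertices as *observers*, one for each variable and one for each clause. Each path between consecutive observers is a clock with $N$ changes. Both edges at an observer are directed into it. Fixing a direction around the ring, each observer has a left and a right parent.

For a set $J$ of one or two clause indices, define the branch $R(J)$ as follows. The observer follows both parents, except that for each $j\in J$, once it has followed each parent $T_j$ times, it makes *detour $j$*. The detour consists of $K$ changes following only the left parent, and then $K$ changes following only the right parent. The branch ends when each parent has been followed $N$ times. It has $3|J|+1\le7$ phases.

The observer of $x_i$ has a branch $R(J)$ for each of its two literals, where $J$ is the set of clauses containing the literal. If one branch is shorter, we pad it with a final phase without requirements. The observer of clause $j$ has the single branch $R(\{j\})$, with left and right exchanged.

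Suppose that $F$ is satisfiable, and choose the branches of the true literals. The schedule has $2m+1$ periods. A *step* of a set of clocks is one round of each, followed by one change of every observer that has a parent in the set. An odd period consists of $K$ steps of all clocks.

In period $2j$, cut the ring at the observers that make detour $j$. There are at least two, since clause $j$ is satisfied. Perform $K$ steps of the clocks in each resulting arc, one arc at a time, starting to the right of the clause observer and moving right. The clause observer sees its right parent move first, and the other observers at the cuts see their left parent move first, as required. The padding phases are executed at the end.

Conversely, consider a schedule. For each observer, let $\mu^{\ell}$ and $\mu^r$ be the numbers of changes it has made while following its left and right parent. By Lemma 6.3, these are within 7 of the counts of the respective parents. If $\mu^\ell\ne\mu^r$, the observer is in some detour $j'$, and then $\mu^\ell\in[T_{j'},T_{j'}+K]$.

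Consider the moment at which the observer of clause $j$ has $\mu^r=T_j+K$ and $\mu^\ell=T_j$. Walk around the ring to the right, reading the count at each clock variable and the two numbers at each observer. Crossing an edge changes the number read by at most 7. Since $K>7h$, we must meet another observer with $\mu^\ell\ne\mu^r$. At the first one, $\mu^\ell$ differs from $T_j+K$ by less than $K$, so it is in detour $j$. It is therefore the observer of a variable, and the literal of its branch occurs in clause $j$. Thus the literals of the obeyed branches satisfy $F$. ∎

### 6.3 Thetas and Garlands

Here one fast clock runs alongside several slow clocks, each positive or negative. The value of $x_i$ is encoded by which slow clocks are running during the $i$-th period of the fast one.

**Proposition 6.5** *Given $F$ and a theta of order $m$ or a garland of order $m+1$, we can construct in polynomial time a scripted problem, on a subgraph with leaves attached, that has a schedule if and only if $F$ is satisfiable.*

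**Proof** We first choose the clocks, and *checkers* $c_1,\dots,c_m$ in the fast clock.

In a theta with ends $a$ and $b$, the fast clock is the tree obtained by deleting $b$, rooted at $a$. The checkers are the neighbors of $b$. The vertex $b$ is a positive slow clock and a parent of every checker. Each checker also has a new leaf as a parent, which is a negative slow clock.

In a garland, $c_j$ is the common vertex of $Z_j$ and $Z_{j+1}$. For $2\le j\le m$, the cycle $Z_j$ consists of two paths between $c_{j-1}$ and $c_j$. Choose one that has inner vertices. These form a slow clock $S_j$, and the two end edges are directed into the checkers. The other paths together form the fast clock, rooted at $c_1$. The slow clocks $S_1$ and $S_{m+1}$ are single parents of $c_1$ and $c_m$, taken from $Z_1$ and $Z_{m+1}$. The clock $S_j$ is positive if $j$ is odd, and negative otherwise.

In both cases the graph is acyclic. Each checker $c_j$ has a parent $p_j$ in a positive clock and a parent $q_j$ in a negative clock, and consecutive checkers have parents in a common slow clock.

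Let $E=35hm$ and $K=6E$. The fast clock has $2nK$ changes, and each slow clock has $nK$. *Period $i$* of a fast variable consists of its changes $(i-1)K+1,\dots,iK$. The checker $c_j$ has one branch for each literal of clause $j$. Besides following its predecessor, if it has one, it follows $p_j+q_j$, with one exception. In the branch for $x_i$ it follows $p_j$ in place of the sum during period $i$, and in the branch for $\overline{x}_i$ it follows $q_j$ there. Each branch has at most three phases.

Suppose that $F$ is satisfiable. For $i\le n$, call period $i$ positive if $x_i$ is true and negative otherwise, and give period $n+i$ the opposite sign. In each period, repeat the following $K$ times: one round of every slow clock with the sign of the period, then one round of the fast clock. Each slow clock makes $nK$ rounds in all. Idle clocks have value 0, so each checker follows both $p_j+q_j$ and whichever of the two is running. It therefore obeys the branch of a true literal.

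Conversely, consider a schedule, and let $\delta_j=\lambda_{p_j}-\lambda_{q_j}$. By Lemma 6.3, at every moment
$$|\lambda_{c_j}-\lambda_{p_j}-\lambda_{q_j}|\le7. \tag{1}$$
So $\delta_j$ is within 7 of both $2\lambda_{p_j}-\lambda_{c_j}$ and $\lambda_{c_j}-2\lambda_{q_j}$. Counts within one clock differ by at most $7h$. Using the slow clock shared by $c_j$ and $c_{j+1}$, we get $|\delta_j-\delta_{j+1}|\le14+21h\le35h$. Hence at every moment any two checkers satisfy
$$|\delta_j-\delta_{j'}|\le E\qquad\text{and}\qquad|\lambda_{c_j}-\lambda_{c_{j'}}|\le E. \tag{2}$$

Suppose that $c_j$ obeys the branch for $x_i$ and $c_{j'}$ the branch for $\overline{x}_i$. Consider the interval in which $\lambda_{c_j}$ grows from $(i-1)K+E$ to $iK-E$. In it $c_j$ makes $4E$ changes, following $p_j$. By (2), $c_{j'}$ makes at least $2E$ changes, all in its period $i$, following $q_{j'}$.

If a checker makes $L$ changes in an interval, all in one phase and following one slow parent, that parent changes at least $L-1$ times. By (1), the other slow parent then changes at most 15 times. So $\delta_j$ rises by at least $4E-16$, and $\delta_{j'}$ falls by at least $2E-16$. Their difference moves by more than $2E$, contradicting (2). The literals of the obeyed branches are thus consistent, and they satisfy $F$. ∎

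### 6.4 Flowers

In this reduction the center of the flower can only move while some petal permits it. A petal can give lasting permission only during the periods of clauses that its literal satisfies.

**Proposition 6.6** *Given $F$ and a flower of order $n$, we can construct in polynomial time a scripted problem on the flower that has a schedule if and only if $F$ is satisfiable.*

**Proof** Let $v$ be the center. In the $i$-th cycle, let $p_i$ be a neighbor of $v$ and let $c_i$ be the other neighbor of $p_i$. Direct both edges away from $p_i$, and let $p_i$ make four changes without requirements. Let $E=7h$ and $K=12nE$. The remaining vertices form a clock with $mK$ changes, rooted at $v$. As before, period $j$ consists of changes $(j-1)K+1,\dots,jK$.

We add two requirements. The center has $\Phi_0=\Phi_1=\{(p_1=1),\dots,(p_n=1)\}$, so each of its changes needs some $p_i$ to be 1. The variable $c_i$ has one branch for each literal of $x_i$, in which period $j$ requires $p_i=0$ unless clause $j$ contains the literal. Merging adjacent periods with equal requirements leaves at most five phases.

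Suppose that $F$ is satisfiable, and choose the branches of the true literals. For $j=1,\dots,m$, pick a variable $x_i$ that satisfies clause $j$, set $p_i$ to 1, perform $K$ rounds, and reset $p_i$. Each $p_i$ changes at most four times, and it makes any remaining changes at the end.

Conversely, consider a schedule, and suppose that clause $j$ contains none of the literals of the obeyed branches. Let $s_r=(j-1)K+E+r(2E+1)$ for $0\le r\le2n+1$. These numbers are at most $jK$.

Fix $r\le2n$. At the $s_r$-th change of $v$, some $p_i$ is 1. The counts of $v$ and $c_i$ never differ by more than $E$. So the next change of $c_i$ precedes the $s_{r+1}$-th change of $v$, and it belongs to period $j$. That change requires $p_i=0$. Thus some $p_i$ changes from 1 to 0 in each of $2n+1$ disjoint intervals. But each $p_i$ does so only twice, a contradiction. ∎

### 6.5 The Classification

We now apply Lemma 6.2 to the three constructions. Table 1 lists the resulting bounds, taken over all scripts of each construction.

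| Obstruction | Branches $b$ | Phases $p$ | Variables $e$ | Dependence | Indegree |
|---|---|---|---|---|---|
| Ring | 2 | 7 | 2 | 11 | 24 |
| Theta, garland | 3 | 3 | 3 | 9 | 17 |
| Flower | 2 | 5 | 2 | 9 | unbounded |

Table 1: Upper bounds for the planning problems produced by the reductions.

**Theorem 6.7** *Plan existence is NP-complete for problems with binary variables and acyclic causal graphs whose skeleton has at most one cycle. This holds even for 11-dependent problems of indegree at most 24.*

**Proof** Hardness follows from Proposition 6.4 and Lemma 6.2. In a shortest plan, $\lambda_v\le1+\sum_u\lambda_u$, where $u$ ranges over the children of $v$ (Brafman & Domshlak, 2003, Equation 1). So $\lambda_v$ is at most the number of directed paths starting at $v$. With one cycle this is at most $2|V|$, and the problem is in NP. ∎

**Theorem 6.8** *Let $\mathcal G$ be a closed class of graphs. Consider plan existence for problems with binary variables, acyclic causal graphs and skeletons in $\mathcal G$.*

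*(a) If the 2-edge-connected components of the graphs in $\mathcal G$ have bounded size, it is polynomial for $k$-dependent problems, for every fixed $k$. Otherwise it is hard for 11-dependent problems.*

*(b) If for some $t$ the class $\mathcal G$ contains no ring, theta or garland of order $t$, it is polynomial for every fixed bound on the indegree. Otherwise it is hard for indegree at most 24.*

*Here "hard" means that there is no polynomial-time algorithm unless SAT has polynomial-size circuits for infinitely many input lengths. If $\mathcal G$ is also closed under topological minors, the hard cases are NP-hard.*

**Proof** In the positive cases the cluster size is bounded, by Lemma 3.2 for (a) and by Lemma 3.4(b) for (b). Theorem 4.6 then applies.

In the remaining cases $\mathcal G$ contains obstructions of one kind and of arbitrarily large order. For (a) this follows from Lemma 3.4(a). For (b) it is the hypothesis, and the obstructions are not flowers. An obstruction contains obstructions of the same kind of all smaller orders. So given one of order $t$ in $\mathcal G$, Propositions 6.4 to 6.6 and Lemma 6.2 turn any formula $F$ with $2(n+m)\le t$ into an equivalent planning problem. Its skeleton is in $\mathcal G$ because $\mathcal G$ is closed, and it satisfies the bounds of Table 1. The time taken is polynomial in the sizes of $F$ and the obstruction.

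Suppose that $\mathcal G$ is closed under topological minors. Suppressing vertices of degree two shows that it contains all cycles, all graphs $K_{2,t}$, all garlands of triangles, or all flowers of triangles, according to the kind. A suitable obstruction can then be built in polynomial time, which proves NP-hardness.

In general, for infinitely many $t$ the class $\mathcal G$ contains a usable obstruction of order $t$ with $O(t)$ vertices. If $\mathcal G$ has arbitrarily long cycles, we take these. If not, its cycles have bounded length, and every theta, garland or flower of order $t\ge2$ in $\mathcal G$ has $O(t)$ vertices.

For some constant $d$, any SAT instance of large length $L$ reduces in polynomial time to a formula $F$ with $2(n+m)\le L^d$. For each $t$ as above, let $L=\lfloor t^{1/d}\rfloor$ and hard-wire the obstruction. A polynomial-time algorithm for plan existence then yields circuits of size polynomial in $L$ for all these lengths $L$. ∎

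## 7. Conclusion

We have classified the closed classes of undirected graphs for planning with binary variables and acyclic causal graphs. Under the stated complexity assumptions, plan existence is tractable for every bound on the dependence exactly when the 2-edge-connected components have bounded size. For bounded indegree, large flowers may be present as well. Thus any number of small cycles joined by bridges is harmless, while one long cycle already makes plan existence NP-complete.

These results also separate hardness from plan length in both directions. The NP-complete problems of Theorem 6.7 have plans of quadratic length. The tractable problems of Theorem 5.3 have plans so long and irregular that macros cannot describe them in polynomial space. Whether plan generation is harder than plan existence for our tractable classes depends on the representation: it can be with macros, and it never is with factored plans.

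Several questions remain. We have not optimized the constants 11 and 24, and more classes may be tractable for very small dependence. The bound in Lemma 4.3 grows extremely fast with $k$, although for bounded indegree the lemma is not needed. Theorem 4.8 minimizes plan length, and we do not know whether it extends to arbitrary operator costs. Finally, our classification allows every acyclic orientation of the skeleton. A classification of classes of directed graphs would be finer, and Theorem 4.6 provides a tractable case from which to start.

## Appendix A. Proof of Lemma 4.3

The *type* of an operator $a\in B$ consists of its post-condition and its pre-condition on $V_C-X_C$. There are at most $\beta\,3^{\beta+1}$ types. Let $ext(a)$ be its pre-condition on $X_C$, which mentions at most $k$ variables.

A *core* is a pair $(\tau,c)$ of a type and a partial state on $X_C$. Its size is $|V_c|$. An operator $a$ *extends* the core if it has type $\tau$ and $ext(a)$ contains $c$. In the spirit of the sunflower lemma, we look for cores that have operators with disjoint remainders. We maintain a set $\mathcal K$ of cores such that each operator of $B$ extends some core, and each core is extended by some operator of $B$. Initially $\mathcal K$ has one core $(\tau,\emptyset)$ for each type that occurs in $B$.

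An *attempt* proceeds as follows. Let $Y$ be the set of variables mentioned by cores, and set $Z=Y$. For each core $(\tau,c)$ in turn, look for an operator $a\in B$ that extends it and such that $V_{ext(a)}-V_c$ is disjoint from $Z$. If there is one, make it the *representative* of the core and add $V_{ext(a)}$ to $Z$. Throughout, $|Z|\le k|\mathcal K|$.

If there is none, the attempt fails. Every operator that extends $(\tau,c)$ then mentions a variable in $Z-V_c$. We replace $(\tau,c)$ with the cores obtained by adding to $c$ a value for one variable in $Z-V_c$, keeping those that some operator of $B$ extends. This preserves the invariant, and we start a new attempt.

**Lemma A.1** *The number of attempts and the number of cores are bounded by a computable function $g(\beta,k)$.*

**Proof** Let $n_j$ be the number of cores of size $j$, for $0\le j\le k$. A failed attempt decreases some $n_j$, $j<k$, by one. It increases $n_{j+1}$ by at most $2k(n_0+\dots+n_k)$, and leaves the other numbers unchanged.

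Consider all sequences of vectors $(n_0,\dots,n_k)$ of non-negative integers that obey this rule and start with $n_0\le\beta\,3^{\beta+1}$ and $n_1=\dots=n_k=0$. They form a finitely branching tree. It has no infinite path, since the vectors decrease lexicographically. By König's lemma it is finite. The tree depends only on $\beta$ and $k$ and can be explored exhaustively, which gives a computable bound. ∎

Let $B'$ be the set of representatives of the first successful attempt. Each attempt takes polynomial time, so $B'$ has the required size and is found within the required time. By construction, a variable of $X_C-Y$ is mentioned by at most one representative.

Given $\pi$, we form $\pi'$ in three steps:

1. Delete all ticks of variables in $X_C-Y$.
2. Replace each operator with the representative of a core that it extends.
3. At the start, tick once each variable of $X_C-Y$ that some representative requires to be 1.

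A representative has the same type as the operator that it replaces, and the ticks of $Y$ and $r(C)$ are kept. Hence the variables in $(V_C-X_C)\cup Y$ evolve as in $\pi$. The pre-conditions of a representative on these variables belong to its type or its core, so the replaced operator had them too. Its other pre-conditions hold permanently because of step 3. Thus $\pi'$ is a local plan. Every variable of $Y$ is mentioned by a representative, and the three properties in Lemma 4.3 follow. ∎
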